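\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,stmaryrd,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\range}{\mathtt{range}}
\newcommand{\row}{\mathtt{row}}
\newcommand{\info}{\mathtt{info}}
\newcommand{\good}{\mathtt{good}}

\title{Indicative Conditionals and Truth Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holliday and Icard proved two theorems about a propositional language with epistemic modals and an indicative conditional. Under Yalcin's semantics, they axiomatized validity and informational consequence from finitely many premises. Under Kolodny and MacFarlane's semantics, they gave a computable translation into the modal logic \textsf{K45}. We give short, self-contained proofs of both theorems using one finite truth table. Completeness follows from a single induction in the style of Kalm\'ar, which treats ``must'' and ``if $\varphi$'' by the same lemma. It uses no reduction axioms, no normal form theorem, no maximal consistent sets, and no prior completeness theorem for \textsf{K45}. It also shows that three of the seven conditional axioms are redundant. A translation is obtained by listing the rows of the table at which a formula is true.
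\end{abstract}

One of the most elementary proofs of completeness for propositional logic is Kalm\'ar's \cite{Kalmar}. The description of a row of a truth table provably implies each formula true in that row, and the negation of each formula false in it. Since the row descriptions exhaust the possibilities, a formula true in every row is provable. The purpose of this paper is to show that the same argument handles epistemic modals and indicative conditionals, once a row is taken to consist of a world together with an information state.

The results at issue are the two main theorems of Holliday and Icard \cite{HI}, whose proofs are the only earlier ones known to us. Their completeness proof for Yalcin's \cite{Yalcin} semantics shows that their axioms are interderivable with a second system of reduction axioms, eliminates conditionals from the inside out using the normal form theorem for \textsf{K45}, and then invokes the completeness of \textsf{K45}. In \S\ref{Completeness}, we prove the theorem without any of these steps. In \S\ref{Translation}, we turn to the semantics of Kolodny and MacFarlane \cite{KM} and obtain a translation into \textsf{K45} from the same table. We also give a short verification of the particular translation defined in \cite{HI}, so that both theorems are recovered exactly as stated there.

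Several of the ingredients are old. Finite semantics and state descriptions for \textsf{S5} go back to Wajsberg \cite{Wajsberg} and Carnap \cite{Carnap}, and Fine \cite{Fine} gives constructive modal completeness proofs using complete descriptions of finite models. Formulas describing a set of valuations are also standard in team semantics \cite{YV}. Viewing a conditional as a necessity operator indexed by its antecedent is familiar from Chellas \cite{Chellas}, and the two introspection principles below mirror Stalnaker's \cite{Stalnaker} conditions on stable belief sets. Closest in aim is the work of Wang and Cao \cite{WC}, who prove completeness for public announcement logic without reduction, by treating announcements as ordinary modalities in a canonical model. What we add is the observation that introspection lets Kalm\'ar's induction pass through $\Box$ and through the conditional by one and the same step.

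\section{Applying Truth Tables to Yalcin's Conditional}\label{Completeness}

The formulas of $\Lang(\Rightarrow)$ are generated from propositional variables $p$ by
\[\varphi::= p\mid \neg\varphi\mid (\varphi\wedge\varphi)\mid \Box\varphi \mid (\varphi\Rightarrow\varphi).\]
We use the standard Boolean abbreviations and write $\Diamond$ for $\neg\Box\neg$. Empty conjunctions are $\top$ and empty disjunctions are $\bot$. The fragment without $\Rightarrow$ is $\Lang$, and a formula with neither $\Rightarrow$ nor $\Box$ is \textit{nonmodal}.

A model $\M=\langle W,V\rangle$ consists of a nonempty set of worlds and a set $V(p)\subseteq W$ for each variable. Truth is defined at a pair of a world $w\in W$ and an \textit{information state} $X\subseteq W$, where $X$ may be empty and need not contain $w$. Say that $X$ \textit{accepts} $\varphi$ if $\M,v,X\vDash\varphi$ for all $v\in X$, and put $\llbracket\varphi\rrbracket^{\M,X}=\{v\in X\mid \M,v,X\vDash\varphi\}$. In Yalcin's semantics, $\neg$ and $\wedge$ are classical, and:
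\begin{itemize}
\item $\M,w,X\vDash p$ iff $w\in V(p)$;
\item $\M,w,X\vDash \Box\psi$ iff $X$ accepts $\psi$;
\item $\M,w,X\vDash \varphi\Rightarrow\psi$ iff $\llbracket\varphi\rrbracket^{\M,X}$ accepts $\psi$.
\end{itemize}
\textit{Validity} is truth at all $\M,w,X$. We call $\varphi$ an \textit{informational consequence} of $\Sigma$ if, in every model, each state that accepts all of $\Sigma$ accepts $\varphi$.\footnote{See \cite{Schulz,Wen} for the relation of this notion to consequence in standard modal logic, and \cite{Bledin} for natural deduction in an extended language.}

The \textit{Yalcin logic} of \cite{HI} has as axioms the substitution instances of tautologies and the schemas in Figure \ref{Axioms}. Its rules are modus ponens for $\to$, necessitation for $\Box$, and \textit{replacement}: from $\alpha\leftrightarrow\beta$, infer $\varphi\leftrightarrow\varphi'$, where $\varphi'$ is $\varphi$ with an occurrence of $\alpha$ changed to $\beta$. Restricting to $\Lang$ and omitting \textbf{I1}--\textbf{I7} gives \textsf{K45}.

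\begin{figure}[ht]
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\textbf{K} & $\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi)$\\
\textbf{4} & $\Diamond\Diamond\varphi\to\Diamond\varphi$\\
\textbf{5} & $\Diamond\Box\varphi\to\Box\varphi$\\
\textbf{I1} & $(\varphi\Rightarrow\pi)\leftrightarrow\Box(\varphi\to\pi)$, where $\pi$ is nonmodal\\
\textbf{I2} & $(\varphi\Rightarrow(\alpha\wedge\beta))\leftrightarrow((\varphi\Rightarrow\alpha)\wedge(\varphi\Rightarrow\beta))$\\
\textbf{I3} & $(\varphi\Rightarrow\alpha)\to(\varphi\Rightarrow(\alpha\vee\beta))$\\
\textbf{I4} & $(\varphi\Rightarrow\alpha)\to(\varphi\Rightarrow\Box\alpha)$\\
\textbf{I5} & $((\varphi\Rightarrow(\alpha\vee\Box\beta))\wedge\neg(\varphi\Rightarrow\beta))\to(\varphi\Rightarrow\alpha)$\\
\textbf{I6} & $((\varphi\Rightarrow(\alpha\vee\Diamond\beta))\wedge(\varphi\Rightarrow\neg\beta))\to(\varphi\Rightarrow\alpha)$\\
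\textbf{I7} & $\neg(\varphi\Rightarrow\beta)\to(\varphi\Rightarrow\Diamond\neg\beta)$
\end{tabular}
\end{center}
\caption{The schemas of \cite{HI}.}\label{Axioms}
\end{figure}

The first two parts of the following theorem are Theorem 1.1 of \cite{HI}.

\begin{theorem}\label{Main} Under Yalcin's semantics, for all formulas of $\Lang(\Rightarrow)$:
\begin{enumerate}
\item $\varphi$ is valid iff it is a theorem of the Yalcin logic;
\item $\varphi$ is an informational consequence of $\{\sigma_1,\dots,\sigma_n\}$ iff $(\Box\sigma_1\wedge\dots\wedge\Box\sigma_n)\to\Box\varphi$ is a theorem of the Yalcin logic;
\item both statements remain true when \textbf{I3}, \textbf{I5}, and \textbf{I6} are deleted.
\end{enumerate}
\end{theorem}

We write $\vdash$ for derivability \textit{without} \textbf{I3}, \textbf{I5}, and \textbf{I6}. By a \textit{box} $O$ we mean either $\Box$ or an operator $\varphi\Rightarrow(\cdot)$ with a fixed antecedent. The \textit{range} of $O$ at $X$ is $X$ in the first case and $\llbracket\varphi\rrbracket^{\M,X}$ in the second. Thus $O\psi$ is true iff the range of $O$ accepts $\psi$. Our first lemma records what all boxes have in common.

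\begin{lemma}\label{Boxes} For every box $O$:
\begin{enumerate}
\item[(a)] if $\vdash(\alpha_1\wedge\dots\wedge\alpha_n)\to\beta$ with $n\geq 1$, then $\vdash(O\alpha_1\wedge\dots\wedge O\alpha_n)\to O\beta$;
\item[(b)] $\vdash O\beta\to O\Box\beta$ and $\vdash\neg O\beta\to O\neg\Box\beta$.
\end{enumerate}
\end{lemma}

\begin{proof} For (a) with $O=\Box$, necessitate $\alpha_1\to(\dots\to(\alpha_n\to\beta))$ and apply \textbf{K}. For a conditional box, let $\alpha$ be the conjunction of the $\alpha_i$. From $\vdash\alpha\leftrightarrow(\alpha\wedge\beta)$, replacement gives $\vdash O\alpha\leftrightarrow O(\alpha\wedge\beta)$, and \textbf{I2} gives both $\vdash\bigwedge_i O\alpha_i\to O\alpha$ and $\vdash O(\alpha\wedge\beta)\to O\beta$.

Up to contraposition and replacement of double negations, the formulas in (b) are \textbf{4} (with $\neg\beta$ for $\varphi$) and \textbf{5} when $O=\Box$, and they are \textbf{I4} and \textbf{I7} otherwise.
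\end{proof}

\begin{lemma}\label{Sound} Every theorem of the Yalcin logic is valid.
\end{lemma}

\begin{proof} Let $Y$ be the range of a box $O$ at some state. Relative to $Y$, the truth values of $\Box\beta$ and $\Diamond\beta$ do not depend on the world. So $Y$ accepts $\Box\beta$ if it accepts $\beta$, and it accepts $\neg\Box\beta$ otherwise. This validates the formulas in Lemma \ref{Boxes}(b), and hence \textbf{4}, \textbf{5}, \textbf{I4}, and \textbf{I7}. In \textbf{I5} and \textbf{I6}, the second premise makes the disjunct $\Box\beta$ or $\Diamond\beta$ false everywhere relative to $Y$, so that disjunct can be dropped. \textbf{K}, \textbf{I2}, and \textbf{I3} hold because acceptance is closed under tautological consequence. Both sides of \textbf{I1} say that $\pi$ holds throughout $\llbracket\varphi\rrbracket^{\M,X}$, as the truth of a nonmodal formula does not depend on the state.

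Tautologies are valid, and modus ponens and necessitation preserve validity. So does replacement, since formulas that agree at all world--state pairs are interchangeable in each truth clause.
\end{proof}

Now we set up the table. Fix a finite nonempty set $P$ of variables, and call a formula with all its variables in $P$ a \textit{$P$-formula}. Let $S$ be the set of \textit{state descriptions}: conjunctions containing, in a fixed order, exactly one of $p$ and $\neg p$ for each $p\in P$. Let $\mathcal{T}$ be the model with set of worlds $S$ in which $p$ is true at $s$ iff $p$ is an unnegated conjunct of $s$. The formula $s$ is then true at the world $s$ and at no other.

A \textit{row} is a pair $s,Z$ with $s\in S$ and $Z\subseteq S$, and we write $s,Z\vDash\psi$ for $\mathcal{T},s,Z\vDash\psi$. For a box $O$, define
\[\range_O(Z):=\bigwedge_{s\in S\setminus Z}O\neg s\;\wedge\;\bigwedge_{s\in Z}\neg O\neg s,
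\qquad\qquad \row(s,Z):=s\wedge\range_\Box(Z).\]

\begin{example} Let $p$ stand for ``it rained'' and $q$ for ``the match was played''. Then $\range_\Box(Z)$ says, of each of the four combinations, whether it might obtain. If $O$ is $p\Rightarrow(\cdot)$, then $\range_O(Z')$ says, of each combination, whether it might obtain \textit{if it rained}. The proof below derives the second kind of list from the first, and then reasons with both in the same way.
\end{example}

\begin{definition} A $P$-formula $\psi$ is \textit{settled} if for every row $s,Z$, we have $\vdash\row(s,Z)\to\psi$ when $s,Z\vDash\psi$, and $\vdash\row(s,Z)\to\neg\psi$ when $s,Z\nvDash\psi$.
\end{definition}

The next lemma is the one step that has no counterpart in Kalm\'ar's proof.

\begin{lemma}\label{Key} Let $\psi$ be settled, $O$ a box, and $Z\subseteq S$. Then $\vdash\range_O(Z)\to O\psi$ if $Z$ accepts $\psi$, and $\vdash\range_O(Z)\to\neg O\psi$ otherwise.
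\end{lemma}

\begin{proof} We reason propositionally from the hypothesis $\range_O(Z)$. By Lemma \ref{Boxes}(b), each conjunct $O\neg s$ yields $O\Box\neg s$, and each conjunct $\neg O\neg s$ yields $O\neg\Box\neg s$. Collecting these with Lemma \ref{Boxes}(a), we obtain $O\,\range_\Box(Z)$.

Suppose $Z$ accepts $\psi$. Since $\psi$ is settled, $\vdash(s\wedge\range_\Box(Z))\to\psi$ for each $s\in Z$. As $\bigvee_{s\in S}s$ is a tautology, it follows that
\[\vdash\Big(\range_\Box(Z)\wedge\bigwedge_{s\in S\setminus Z}\neg s\Big)\to\psi.\]
We already have $O\alpha$ for each conjunct $\alpha$ displayed in the antecedent, so Lemma \ref{Boxes}(a) gives $O\psi$.

Suppose instead that $s,Z\nvDash\psi$ for some $s\in Z$. Since $\psi$ is settled,
\[\vdash(\range_\Box(Z)\wedge\psi)\to\neg s.\]
By Lemma \ref{Boxes}(a), $O\psi$ would give $O\neg s$. But $\neg O\neg s$ is a conjunct of the hypothesis, so we obtain $\neg O\psi$.
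\end{proof}

\begin{lemma}\label{Settled} Every $P$-formula is settled.
\end{lemma}

\begin{proof} We use induction on formulas. Variables in $P$ are settled, and Boolean combinations of settled formulas are settled, by propositional logic. If $\psi$ is settled, then so is $\Box\psi$, by Lemma \ref{Key} with $O=\Box$.

Finally, let $\varphi$ and $\psi$ be settled, and let $O$ be $\varphi\Rightarrow(\cdot)$. Given $Z\subseteq S$, put $Z'=\llbracket\varphi\rrbracket^{\mathcal{T},Z}$. For each $s\in S$, the formula $\varphi\to\neg s$ is a Boolean combination of settled formulas, and $Z$ accepts it iff $s\notin Z'$. So by Lemma \ref{Key} for $\Box$, the formula $\range_\Box(Z)$ provably implies $\Box(\varphi\to\neg s)$ if $s\notin Z'$, and its negation if $s\in Z'$. By \textbf{I1}, $\Box(\varphi\to\neg s)$ is provably equivalent to $O\neg s$. Hence
\[\vdash\range_\Box(Z)\to\range_O(Z').\]
By Lemma \ref{Key} for $O$, the right side provably implies $O\psi$ if $Z'$ accepts $\psi$, and $\neg O\psi$ otherwise. Since $O\psi$ is true relative to $Z$ iff $Z'$ accepts $\psi$, it is settled.
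\end{proof}

It remains only to sum over the rows.

\begin{proof}[Proof of Theorem \ref{Main}] Let $\varphi$ be valid, and take $P$ to be its set of variables. By Lemma \ref{Settled}, $\vdash\row(s,Z)\to\varphi$ for every row. The formulas $\row(s,Z)$ run through all ways of affirming or denying the variables in $P$ and the formulas $\Box\neg u$ for $u\in S$, so their disjunction is an instance of a tautology. Hence $\vdash\varphi$. With Lemma \ref{Sound}, this proves part 1, with or without \textbf{I3}, \textbf{I5}, and \textbf{I6}.

By the clause for $\Box$, the implication in part 2 is true at $\M,w,X$ iff $X$ accepts $\varphi$ or fails to accept some $\sigma_i$. So it is valid iff $\varphi$ is an informational consequence of the $\sigma_i$, and parts 2 and 3 follow.
\end{proof}

When $\varphi\in\Lang$, the argument uses no box but $\Box$, and the derivation it produces lies in \textsf{K45}. So it also proves the known fact that the valid formulas of $\Lang$ are exactly the theorems of \textsf{K45}.

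\section{From Truth Tables to a Translation}\label{Translation}

In this section we change the clause for $\Rightarrow$. Call $Y\subseteq X$ a \textit{$\varphi$-subset} of $X$ if $Y$ accepts $\varphi$. The Kolodny--MacFarlane clause, as formulated in \cite{HI}, is:
\begin{itemize}
\item $\M,w,X\vDash\varphi\Rightarrow\psi$ iff every $\subseteq$-maximal $\varphi$-subset of $X$ accepts $\psi$.
\end{itemize}
All semantic notions now refer to this clause. Two formulas are \textit{equivalent} if they agree at every $\M,w,X$.

Given $\delta\in\Lang(\Rightarrow)$, form the table for the set $P$ of its variables, and let
\[\delta^\sharp:=\bigvee\{\row(s,Z)\mid s,Z\vDash\delta\}.\]
Since $\mathcal{T}$ is finite, each row can be evaluated effectively, so $\delta^\sharp$ is computable from $\delta$.

\begin{theorem}\label{Reduction} Under the Kolodny--MacFarlane semantics, every $\delta\in\Lang(\Rightarrow)$ is equivalent to the formula $\delta^\sharp\in\Lang$. Moreover, $\delta$ is valid iff $\delta^\sharp$ is a theorem of \textsf{K45}, and validity is decidable.
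\end{theorem}

We must show that the table loses no information. Maximality is handled by the following elementary fact.

\begin{lemma}\label{Cofinal} Let $\mathcal{G}\subseteq\mathcal{F}$ be families of sets such that every member of $\mathcal{F}$ is included in a member of $\mathcal{G}$. Then $\mathcal{F}$ and $\mathcal{G}$ have the same maximal members.
\end{lemma}

\begin{proof} A maximal member of $\mathcal{F}$ is included in, and so equal to, a member of $\mathcal{G}$, and it is then maximal in $\mathcal{G}$. If $G$ is maximal in $\mathcal{G}$ and $G\subseteq F\in\mathcal{F}$, choose $G'\in\mathcal{G}$ with $F\subseteq G'$. Then $G=G'$, so $G=F$.
\end{proof}

For a world $w$ of a model $\M$, let $t(w)\in S$ be the state description true at $w$.

\begin{lemma}\label{Table} For every $P$-formula $\delta$ and all $\M,w,X$, we have $\M,w,X\vDash\delta$ iff $t(w),t[X]\vDash\delta$.
\end{lemma}

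\begin{proof} We use induction on $\delta$, for all $w$ and $X$ at once. The cases of variables, $\neg$, $\wedge$, and $\Box$ are immediate. For $\varphi\Rightarrow\psi$, the inductive hypothesis shows that a state $Y$ accepts $\varphi$ iff $t[Y]$ does, and likewise for $\psi$.

For $Z\subseteq t[X]$, let $\widehat{Z}=\{v\in X\mid t(v)\in Z\}$. Then $t[\widehat{Z}]=Z$, and $Z\mapsto\widehat{Z}$ preserves and reflects inclusion. As $Z$ ranges over the $\varphi$-subsets of $t[X]$, the sets $\widehat{Z}$ are $\varphi$-subsets of $X$. Every $\varphi$-subset $Y$ of $X$ is included in one of them, namely $\widehat{t[Y]}$. By Lemma \ref{Cofinal}, the maximal $\varphi$-subsets of $X$ are therefore the sets $\widehat{Z}$ for $Z$ a maximal $\varphi$-subset of $t[X]$. Since $\widehat{Z}$ accepts $\psi$ iff $Z$ does, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Reduction}] The formula $\row(s,Z)$ is true at $\M,w,X$ iff $s=t(w)$ and $Z=t[X]$. So $\delta^\sharp$ is true there iff $t(w),t[X]\vDash\delta$, which by Lemma \ref{Table} holds iff $\M,w,X\vDash\delta$. The two semantics agree on $\Lang$, so the claim about \textsf{K45} follows from the remark ending \S\ref{Completeness}. Finally, by Lemma \ref{Table}, $\delta$ is valid iff it is true in each of the finitely many rows.
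\end{proof}

This establishes the translation and decidability results of \cite{HI}. Their Theorem 2.5, however, is stated for a particular translation $(\cdot)^\dagger$. Although nothing above depends on that translation, we close by showing that Lemma \ref{Cofinal} verifies it as well.

The definitions that follow are from \cite{HI}. Consider two formulas in \textit{normal form},
\[\Theta=\bigvee_{i\in I}\Big(\varphi_i\wedge\Box\psi_i\wedge\bigwedge_{n\in D_i}\Diamond\chi_n\Big),\qquad
\Omega=\bigvee_{j\in J}\Big(\alpha_j\wedge\Box\beta_j\wedge\bigwedge_{m\in E_j}\Diamond\gamma_m\Big),\]
where all the subscripted formulas are nonmodal. For $K\subseteq I$ and $A\subseteq J$, let
\begin{align*}
\info_K&:=\Big(\bigvee_{k\in K}\varphi_k\Big)\wedge\bigwedge_{k\in K}\psi_k,\qquad\quad
\good_K:=\bigwedge_{k\in K}\bigwedge_{n\in D_k}\Diamond(\info_K\wedge\chi_n),\\
\mathtt{max}_K&:=\good_K\wedge\bigwedge_{L\subseteq I}\Big(\big(\Box(\info_K\to\info_L)\wedge\Diamond(\neg\info_K\wedge\info_L)\big)\to\neg\good_L\Big),\\
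\mathtt{state}_A&:=\bigwedge_{j\in A}\alpha_j\wedge\bigwedge_{j\in J\setminus A}\neg\alpha_j,\\
\Omega_K&:=\bigwedge_{A\subseteq J}\Big(\mathtt{state}_A\to\bigvee_{j\in A}\big(\Box(\info_K\to\beta_j)\wedge\bigwedge_{m\in E_j}\Diamond(\info_K\wedge\gamma_m)\big)\Big),\\
(\Theta\Rightarrow\Omega)^*&:=\bigwedge_{K\subseteq I}\big(\mathtt{max}_K\to\Box(\info_K\to\Omega_K)\big).
\end{align*}
The map $(\cdot)^\dagger$ fixes variables, commutes with $\neg$, $\wedge$, and $\Box$, and sends $\varphi\Rightarrow\psi$ to $\big((\varphi^\dagger)^{NF}\Rightarrow(\psi^\dagger)^{NF}\big)^*$. Here $\chi^{NF}$ may be any chosen normal form equivalent to $\chi$. One exists by Theorem \ref{Reduction}, since $\row(s,Z)$ is equivalent to $s\wedge\Box\big(\bigwedge_{u\in S\setminus Z}\neg u\big)\wedge\bigwedge_{u\in Z}\Diamond u$.

\begin{proposition}[{\cite[Theorem 2.5]{HI}}] Under the Kolodny--MacFarlane semantics, $\delta^\dagger$ belongs to $\Lang$ and is equivalent to $\delta$, for every $\delta\in\Lang(\Rightarrow)$.
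\end{proposition}

\begin{proof} By induction on $\delta$, it is enough to show that $\Theta\Rightarrow\Omega$ is equivalent to $(\Theta\Rightarrow\Omega)^*$, which lies in $\Lang$. Fix $\M$ and $X$. Put $Y_K=\llbracket\info_K\rrbracket^{\M,X}$, and let $\mathcal{G}$ consist of the sets $Y_K$ for which $\good_K$ is true relative to $X$.

If $\good_K$ is true, then for each $k\in K$, the modal conjuncts of the $k$th disjunct of $\Theta$ are true relative to $Y_K$. Each world of $Y_K$ satisfies $\varphi_k$ for some $k\in K$, so $Y_K$ is a $\Theta$-subset of $X$. Conversely, given a $\Theta$-subset $Y$ of $X$, let $K$ index the disjuncts of $\Theta$ that are true at some world of $Y$ relative to $Y$. Each world of $Y$ satisfies some $\varphi_k$ and every $\psi_k$ with $k\in K$, so $Y\subseteq Y_K$. Also $Y$ contains a witness for each $\Diamond\chi_n$ in these disjuncts, so $\good_K$ is true.

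By Lemma \ref{Cofinal}, the maximal $\Theta$-subsets of $X$ are the maximal members of $\mathcal{G}$. These are the sets $Y_K$ for which $\mathtt{max}_K$ is true, since $\mathtt{max}_K$ says that $\good_K$ holds and that no $Y_L\in\mathcal{G}$ properly includes $Y_K$.

Finally, the only $\mathtt{state}_A$ true at a world $v$ is the one with $A=\{j\mid\alpha_j\text{ is true at }v\}$. So $\M,v,X\vDash\Omega_K$ iff $\M,v,Y_K\vDash\Omega$. Thus $\Box(\info_K\to\Omega_K)$ says that $Y_K$ accepts $\Omega$, and $(\Theta\Rightarrow\Omega)^*$ says that every maximal $\Theta$-subset of $X$ accepts $\Omega$.
\end{proof}

\section{Conclusion}

In \S\ref{Completeness}, completeness came down to two facts. A box's list of possibilities is known inside that box, by \textbf{4} and \textbf{5} or by \textbf{I4} and \textbf{I7}. The list for a conditional box can be computed from the list for $\Box$, by \textbf{I1}. In \S\ref{Translation}, the translation came down to the fact that a maximal $\varphi$-subset of a state never separates two of its worlds that agree on the variables of $\varphi$. The resulting derivations and translations are explicit but large: for $n$ variables the table has $2^n\cdot 2^{2^n}$ rows, whatever the depth of nesting. The gain we claim is in the simplicity of the proofs, and the succinctness question raised in \cite{HI} is not addressed here.

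\end{document}
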